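# Sharp limits of thresholded non-negative least squares for short-memory Gaussian designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Slawski and Hein observed that thresholded non-negative least squares (NNLS) loses its advantage over the lasso on Gaussian designs with power decay correlation as $p/n$ grows, and left the reason open. We determine the limits of the method for all stationary Gaussian designs with exponentially decaying correlations and positive spectral density. However sparse and strong the signal is, NNLS needs a number of observations proportional to $p$. For a uniformly random support there is a critical ratio $n/p$, and above it we find the signal strength required for support recovery, including the constant. For power decay, we give the critical ratio explicitly in terms of Brownian motion. The analysis rests on a finite-sample distributional identity that holds for Gaussian noise and Gaussian designs with any positive definite covariance.

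## 1 Introduction

Suppose that we observe
$$y=X\beta^*+\varepsilon, \tag{1}$$
with $X\in\mathbb R^{n\times p}$ and an unknown $\beta^*\succeq0$ whose support $S$ has $s$ elements. An NNLS solution is any minimizer $\widehat\beta$ of
$$\min_{\beta\succeq0}\|y-X\beta\|_2^2, \tag{2}$$
and thresholding at level $\lambda\ge0$ selects $\widehat S(\lambda)=\{j:\widehat\beta_j>\lambda\}$.

Slawski and Hein [1] showed that this procedure can recover $S$ without a penalty. Their first example is *power decay*, where the Gram matrix has entries $\rho^{|j-k|}$. For it they obtain an $\ell_\infty$-error of at most $C_\rho\sigma\sqrt{2\log(p)/n}$. Such a Gram matrix is invertible, so the result requires $p\le n$. In their experiments, $p>n$ and the rows of $X$ are Gaussian with that covariance. There NNLS falls behind the thresholded lasso at aspect ratios $p/n\le4$, whereas it handles $p/n=10$ on a design with equi-correlation structure. They leave this discrepancy as an open question.

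We find out how far their guarantee extends into the range $p>n$. For a stationary Gaussian design with short memory and a random support, there are constants $\delta>0$, $c_+$ and $c_-$ with the following property. If $n/p$ stays below $\delta$, some NNLS solution omits a true variable, whatever the signal strength. If $n/p$ stays above $\delta$, the boundary for support recovery is
$$\beta_{\min}\approx(c_++c_-)\,\sigma\sqrt{\frac{2\log p}{n-\delta p}}. \tag{3}$$
For power decay we compute all three constants.

The later guarantees for NNLS in [2, 3] rest on self-regularization or on separating hyperplane conditions, and they do not locate this boundary. For independent Gaussian columns and no noise, the critical ratio is $(1+s/p)/2$ [4]. For a general covariance, the noiseless transition occurs at the statistical dimension of a cone [5], and the $\ell_2$-risk of constrained least squares is known asymptotically [6]. These general results neither evaluate the transition for power decay nor control the extreme coordinates of the error, which decide support recovery. Sharp selection boundaries under local correlation have been obtained for other estimators in [7, 8], in regimes where the Gram matrix equals or can be replaced by its population version. From that work we borrow the idea of weighing the frequency of a local support pattern against a Gaussian tail. Here the population approximation fails, as the term $\delta p$ in (3) shows.

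**Outline.** Section 2 eliminates the random design by an exact identity. Section 3 contains the lower bound and the matching upper bound. Section 4 solves the case of power decay and compares it with equi-correlation.

**Notation.** Index sets in subscripts select entries, columns or sub-matrices, and $\succeq,\succ$ are entry-wise inequalities. We write $x_+=\max\{x,0\}$ and $\beta_{\min}=\min_{j\in S}\beta_j^*$. The letter $Z$ denotes a standard Gaussian variable independent of everything else. Constants $c,C>0$ depend at most on the correlation function. "With high probability" means with probability tending to one as $p\to\infty$.

**Assumptions.** The rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite, so $\Sigma$ is the *population* Gram matrix. The noise is $N(0,\sigma^2I)$ with $\sigma>0$. The objects $X$, $\varepsilon$ and $\beta^*$ are independent. In statements about recovery, $1\le s<p$.

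## 2 Distribution of the error

**Two auxiliary problems.** Let $T=\{h\in\mathbb R^p:h_{S^c}\succeq0\}$. Substituting $\beta=\beta^*+h$ in (2) and dropping the constraints on $S$ gives
$$\min_{h\in T}\|\varepsilon-Xh\|_2^2. \tag{4}$$
Two facts connect (2) and (4).

(a) If (4) has a unique minimizer $\widehat h$ and $\beta^*+\widehat h\succeq0$, then $\beta^*+\widehat h$ is the unique NNLS solution.

(b) If an NNLS solution satisfies $\widehat\beta_S\succ0$, then $\widehat\beta-\beta^*$ is a local, hence global, minimizer of (4).

The second problem involves neither $X$ nor $n$. For $\xi\sim N(0,\Sigma)$, put
$$\widetilde h=\operatorname*{argmax}_{h\in T}\ \{2\xi^\top h-h^\top\Sigma h\},\qquad K=|S\cup\operatorname{supp}\widetilde h|. \tag{5}$$
Its optimality conditions say that $\Sigma\widetilde h\succeq\xi$, with equality on $S\cup\operatorname{supp}\widetilde h$. In particular, the maximum equals $\xi^\top\widetilde h$.

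**Theorem 1.** *Fix $n$, a positive definite $\Sigma$ and a possibly empty set $S$. Let $\mathcal E$ be the event that the minimum in (4) is positive. On $\mathcal E$, the minimizer $\widehat h$ is almost surely unique, and for every Borel set $A$,*
$$\mathbf P(\mathcal E,\ \widehat h\in A)=\mathbf P\big(K<n,\ \sigma\widetilde h/\chi\in A\big), \tag{6}$$
*where, given $\xi$, the variable $\chi$ is the square root of a $\chi^2_{n-K+1}$ variable. Moreover, given $K$, the variable $\xi^\top\widetilde h$ has the $\chi^2_K$ distribution.*

The last assertion is classical. So is the decomposition by active sets used below, which comes from one-sided multivariate testing [9, 10]. The mean $\mathbf EK$ is the statistical dimension of $\Sigma^{1/2}T$ in the sense of [5]. What we need from (6) is that it describes all coordinates of the error jointly.

*Proof.* For $F\supseteq S$ with $k=|F|<n$, define
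$$b=(X_F^\top X_F)^{-1}X_F^\top\varepsilon,\qquad r=\varepsilon-X_Fb,\qquad E_F=\{b_{F\setminus S}\succ0,\ X_{F^c}^\top r\prec0\}.$$
Almost surely $r\ne0$. Write $X_{F^c}=X_F\Sigma_{FF}^{-1}\Sigma_{FF^c}+V$. The matrix $V$ is independent of $(X_F,\varepsilon)$, and its rows are i.i.d. $N(0,\Gamma_F)$ with
$$\Gamma_F=\Sigma_{F^cF^c}-\Sigma_{F^cF}\Sigma_{FF}^{-1}\Sigma_{FF^c}.$$
Given $(X_F,\varepsilon)$, the vector $X_{F^c}^\top r=V^\top r$ is $N(0,\|r\|_2^2\Gamma_F)$. It is therefore negative with the constant probability $q_F=\mathbf P(N(0,\Gamma_F)\prec0)$.

On $E_F$, the vector $(b,0)$ satisfies the optimality conditions of (4). Every minimizer has residual $r$, so it vanishes outside $F$ by complementary slackness and equals $(b,0)$. Hence the events $E_F$ are disjoint and contained in $\mathcal E$.

Conversely, on $\mathcal E$ take a minimizer $h$ and put $F=S\cup\operatorname{supp}h$. Its residual is non-zero and orthogonal to the columns of $X_F$. Almost surely any $n$ columns span $\mathbb R^n$, so $|F|<n$, and $E_F$ holds up to a null set. Thus the $E_F$ partition $\mathcal E$.

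Next let $\widetilde b=\Sigma_{FF}^{-1}\xi_F$. Given $X_F$, the vector $b$ is $N(0,\sigma^2(X_F^\top X_F)^{-1})$. For fixed $u\neq0$, the Wishart distribution satisfies [11, Theorem 3.2.12]
$$\frac{u^\top\Sigma_{FF}^{-1}u}{u^\top(X_F^\top X_F)^{-1}u}\sim\chi^2_{n-k+1}.$$
By the Cramér–Wold theorem, $b$ has the law of $\sigma\widetilde b/\chi_{n-k+1}$ with an independent denominator.

In (5), the active set $S\cup\operatorname{supp}\widetilde h$ equals $F$, up to a null set, on
$$\widetilde E_F=\{\widetilde b_{F\setminus S}\succ0,\ \xi_{F^c}-\Sigma_{F^cF}\widetilde b\prec0\}.$$
The second vector is $N(0,\Gamma_F)$ and independent of $\widetilde b$. Consequently,
$$\mathbf P(E_F,\ \widehat h\in A)=q_F\,\mathbf P\big(b_{F\setminus S}\succ0,\ (b,0)\in A\big)=\mathbf P(\widetilde E_F,\ \sigma\widetilde h/\chi\in A).$$
Summing over $F$ proves (6).

Finally, for $F$ of any size, $\xi^\top\widetilde h=\|\Sigma_{FF}^{-1/2}\xi_F\|_2^2$ on $\widetilde E_F$. This event depends only on the direction of the standard Gaussian vector $\Sigma_{FF}^{-1/2}\xi_F$ and on a vector independent of it. The last assertion follows. $\square$

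Facts (a) and (b) now give the success probability that is simulated in [1].

**Corollary 1.** *For any measurable choice of NNLS solution, the probability that some threshold recovers $S$ lies between $q$ and $q+\mathbf P(K\ge n)$, where*
$$q=\mathbf P\Big(K<n,\ \min_{j\in S}\big(\chi\beta_j^*/\sigma+\widetilde h_j\big)>\max_{j\notin S}\widetilde h_j\Big).$$

## 3 Sparse recovery for short-memory designs

**Definition 1.** *The design has short memory if $\Sigma_{jk}=\gamma(j-k)$ for a fixed even function $\gamma$ with $\gamma(0)=1$ and $|\gamma(k)|\le Ce^{-c|k|}$, whose spectral density $f(\omega)=\sum_k\gamma(k)e^{ik\omega}$ is positive everywhere. We write $\phi_{\min}=\min f$ and $\phi_{\max}=\max f$.*

This covers power decay and all stationary invertible ARMA correlations. We also regard $\Sigma$ as a matrix indexed by $\mathbb Z$, and $\xi$ as part of a stationary Gaussian sequence.

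**Definition 2.** *For a finitely supported sequence $h$ on $\mathbb Z$, let $N(h)$ be its number of negative entries. For $\theta\in[0,1]$, define $c_+,c_-\ge0$ by*
$$c_\pm^2=\sup_{h:\ h_0=\pm1}\frac{1-(1-\theta)N(h)}{h^\top\Sigma h}. \tag{7}$$

The numerator has a simple meaning. An error can be negative only on $S$. If $s=p^\theta$, a random support accommodates the negative entries of $h$ at about $p^{1-(1-\theta)N(h)}$ locations.

**Theorem 2.** *For every short-memory design there is a function $\delta$ on $[0,1)$, satisfying*
$$\delta(\alpha)\ge\max\Big\{\delta(0),\ \frac{1+\alpha}{2\phi_{\max}}\Big\},$$
*for which the following holds. Let $S$ be uniformly distributed among the sets of size $s$, where $s/p\to\alpha\in[0,1)$ and $\log s/\log p\to\theta$. Fix $\eta>0$.*

*(i) If $n\le(\delta(\alpha)-\eta)p$, then with high probability some NNLS solution vanishes at an index in $S$, whatever the non-zero values of $\beta^*$. If $n\le(\delta(0)-\eta)p$, this holds for every sequence of non-empty supports.*

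*In the remaining parts let $n\ge(\delta(\alpha)+\eta)p$, and put*
$$\lambda_0=\sigma\sqrt{\frac{2\log p}{n-\delta(\alpha)p}}.$$

*(ii) If $\beta_{\min}\ge(c_++c_-+\eta)\lambda_0$, then with high probability the NNLS solution is unique and $\widehat S(\lambda)=S$ for $\lambda=(c_++\eta/2)\lambda_0$. Moreover, $\|\widehat\beta-\beta^*\|_\infty/\lambda_0\to\max\{c_+,c_-\}$ in probability.*

*(iii) If $\|\beta^*\|_\infty\le(c_++c_--\eta)\lambda_0$, then with high probability no NNLS solution and no threshold recover $S$.*

**Remark.** For $\theta=1$, both $c_+^2$ and $c_-^2$ equal the diagonal entry $\frac1{2\pi}\int_{-\pi}^{\pi}f^{-1}$ of the inverse of the infinite matrix $\Sigma$. The boundary (3) then has the form familiar from ordinary least squares, with $n-\delta(\alpha)p$ residual degrees of freedom in place of $n-p$.

The proof uses two lemmas. The first shows that each coordinate of $\widetilde h$ is almost determined by nearby data. It uses exponential weights in the manner of Combes and Thomas [12].

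For a finite $J\subset\mathbb Z$, let $\mathcal H_J(x)$ maximize $2x^\top h-h^\top\Sigma h$ over sequences that are supported in $J$ and non-negative outside $S$. Let $W=\{-r,\dots,r\}$, and let $h_j^{[r]}$ be the $j$-th coordinate of $\mathcal H_{J\cap(j+W)}(\xi)$.

**Lemma 1.** *There are $\nu>0$ and random variables $Y_j$, depending only on $\xi$, with $\mathbf Ee^{cY_j^2}\le2$, such that for all $J,S,j,r$,*
$$|\mathcal H_J(\xi)_j|\le Y_j,\qquad |\mathcal H_J(\xi)_j-h_j^{[r]}|\le e^{-\nu r}Y_j.$$

*Proof.* The vector $\mathcal H_J(x)$ is a fixed point of $h\mapsto P(Qh+x/\phi_{\max})$, where $Q=I-\Sigma/\phi_{\max}$ and $P$ projects onto the constraint set. Put $\|x\|_{j,t}^2=\sum_ie^{-2t|i-j|}x_i^2$. Since $P$ acts coordinate-wise, it is non-expansive in this norm. By the Schur test, the operator norm of $Q$ for $\|\cdot\|_{j,t}$ is at most
$$1-\frac{\phi_{\min}}{\phi_{\max}}+\frac1{\phi_{\max}}\sum_k|\gamma(k)|(e^{t|k|}-1).$$
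For small enough $\nu$, this is at most $1-c$ whenever $t\le2\nu$. For such $t$ we obtain
$$\|\mathcal H_J(x)-\mathcal H_J(x')\|_{j,t}\le C\|x-x'\|_{j,t},\qquad\mathcal H_J(0)=0.$$

Let $h=\mathcal H_J(\xi)$ and let $h'$ be its part outside $j+W$. Optimizing only inside the window gives $h-h'=\mathcal H_{J\cap(j+W)}(\xi-\Sigma h')$. Hence
$$|h_j-h_j^{[r]}|\le C\|h'\|_{j,2\nu}\le Ce^{-\nu r}\|h\|_{j,\nu}\le Ce^{-\nu r}\|\xi\|_{j,\nu}.$$
Take $Y_j=C\|\xi\|_{j,\nu}$. The weights are summable, so Jensen's inequality gives the moment bound. $\square$

**Lemma 2.** *There is a function $\delta$, bounded below as in Theorem 2, such that $K/p\to\delta(\alpha)$ in probability for uniformly random supports with $s/p\to\alpha$. For arbitrary supports, $K/p\ge\delta(0)-o_{\mathbf P}(1)$. Both statements remain true if one index, chosen independently of $\xi$, is deleted from the design and from $S$.*

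*Proof.* Theorem 1 gives $\mathbf E(K-\xi^\top\widetilde h)^2\le2p$, so it suffices to study $p^{-1}\sum_j\xi_j\widetilde h_j$. By Lemma 1, replacing $\widetilde h_j$ by $h_j^{[r]}$ changes this average by at most $Ce^{-\nu r}$ in $L^1$.

Apart from $O(r)$ indices near the ends or near the deleted index, $\xi_jh_j^{[r]}$ is one fixed function of the restrictions of $\xi$ and of the indicator of $S$ to $j+W$. Its fourth moment is bounded. When $p$ and the distance between two windows tend to infinity, the windows become independent, and the indicators in them become i.i.d. Bernoulli$(\alpha)$. By Chebyshev's inequality, the truncated average converges in probability to a constant $\delta_r(\alpha)$. The $L^1$ bound shows that these constants converge as $r\to\infty$, and that their limit $\delta(\alpha)$ is also the limit of $K/p$. This argument includes $S=\emptyset$.

The maximum in (5) increases with $S$. Comparison with $S=\emptyset$ gives the statement for arbitrary supports, and also $\delta(\alpha)\ge\delta(0)$. Finally, let $w$ be the Euclidean projection of $\xi$ onto $T$. Inserting $h=w/\phi_{\max}$ in (5) gives $\xi^\top\widetilde h\ge\|w\|_2^2/\phi_{\max}$, and $\mathbf E\|w\|_2^2=(p+s)/2$. $\square$

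*Proof of Theorem 2.*

**Step 1:** *Too few observations.* Let $j=\min S$ and consider the closed convex cone
$$\mathcal C=\{Xh:h\in T,\ h_j=0\}.$$
Apply Theorem 1 and Lemma 2 to the design without column $j$. Under either hypothesis of (i), they give $\mathbf P(\varepsilon\notin\mathcal C)\to0$. If $\mathcal C\ne\mathbb R^n$, then $\mathcal C$ lies in a half-space through the origin, and the conditional probability that $\varepsilon\notin\mathcal C$ is at least $1/2$. Hence $\mathcal C=\mathbb R^n$ with high probability.

In particular $X_j\in\mathcal C$, so there is a vector $d$ with $Xd=0$, $d_j=-1$ and $d_{S^c}\succeq0$. Start from any NNLS solution and move along $d$ until a coordinate in $S$ first vanishes. The fit is unchanged and the vector stays feasible. This proves (i).

**Step 2:** *Tails within a window.* Fix $r$. We say that an index $r<j\le p-r$ has *pattern* $A\subseteq W$ if $(S-j)\cap W=A$. In that case $h_j^{[r]}=g_A(\xi_{j+W})$, where $g_A$ is continuous and positively homogeneous. Put
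$$v_\pm(A)=\max\{\pm h_0:\ h\in\mathbb R^W,\ h_{W\setminus A}\succeq0,\ h^\top\Sigma h\le1\},\qquad e_A=1-(1-\theta)|A|.$$
We use the minus sign only when $0\in A$, so that $v_\pm(A)\ge1$.

The solution $h$ for data $x\in\mathbb R^W$ satisfies $h^\top\Sigma h\le x^\top\Sigma_{WW}^{-1}x$. Also, every feasible $h$ is the solution for $x=\Sigma_{WW}h$. Thus $v_\pm(A)$ is the maximum of $\pm g_A$ on the ellipsoid $x^\top\Sigma_{WW}^{-1}x=1$. By continuity, $\pm g_A$ is arbitrarily close to this maximum on a set of directions of positive measure. Polar coordinates and the $\chi^2$ tail now give
$$\mathbf P\big(\pm g_A(\xi_W)>t\sqrt{2\log p}\big)=p^{-t^2/v_\pm(A)^2+o(1)}\qquad(t>0\text{ fixed}). \tag{8}$$

**Step 3:** *Extremes of $\widetilde h$.* We claim that, in probability,
$$\frac{\max_j\widetilde h_j}{\sqrt{2\log p}}\to c_+,\qquad\frac{\max_{j\notin S}\widetilde h_j}{\sqrt{2\log p}}\to c_+,\qquad\frac{\max_{j\in S}(-\widetilde h_j)}{\sqrt{2\log p}}\to c_-. \tag{9}$$
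By Lemma 1 and a union bound, with high probability
$$\max_j|\widetilde h_j-h_j^{[r]}|\le Ce^{-\nu r}\sqrt{\log p}.$$
The $2r$ boundary coordinates are $O_{\mathbf P}(1)$. We may therefore work with $h_j^{[r]}$ at interior indices and let $r\to\infty$ at the end.

For the upper bounds, the expected number of indices with pattern $A$ is at most $p(s/p)^{|A|}=p^{e_A+o(1)}$. A vector attaining $v_\pm(A)$ has at most $|A|$ negative entries, so $e_Av_\pm(A)^2\le c_\pm^2$. For $t>c_\pm$, equation (8) and a union bound over indices and patterns exclude any exceedance of $t\sqrt{2\log p}$.

For the lower bounds, take $h$ with $h_0=\pm1$ whose ratio in (7) is positive. Let $A$ be the set of its negative entries, and choose $r$ so that $W$ contains its support. Then $e_A>0$ and $v_\pm(A)^2\ge1/(h^\top\Sigma h)$. Indices with pattern $A$ lie outside $S$ for the plus sign and in $S$ for the minus sign.

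Consider only indices that are multiples of $R=\lceil\log^2p\rceil$. Since $e_A>0$, either $A=\emptyset$ or $s\to\infty$. Each index therefore has pattern $A$ with probability
$$(1+o(1))(s/p)^{|A|}(1-\alpha)^{2r+1-|A|}.$$
For two disjoint windows, the joint probability is $1+o(1)$ times the product. By Chebyshev's inequality, with high probability $p^{e_A+o(1)}$ of these indices have pattern $A$.

The joint covariance of the corresponding windows of $\xi$ is within $O(pe^{-cR})=o(1)$ of its block diagonal part in Frobenius norm, and the eigenvalues of both are at least $\phi_{\min}$. So these windows are within $o(1)$ of independent windows in total variation. By (8), with high probability one of them produces an exceedance of $t\sqrt{2\log p}$ whenever $0<t^2<e_Av_\pm(A)^2$.

Taking the supremum over $h$ gives the lower bounds in (9) when the limit is positive. We always have $c_+\ge1$. If $c_-=0$, the lower bound holds because $\widetilde h_{\min S}=O_{\mathbf P}(1)$.

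**Step 4:** *Return to the random design.* Let $n\ge(\delta(\alpha)+\eta)p$. By Lemma 2, $K<n$ with high probability and $\chi^2/(n-\delta(\alpha)p)\to1$ in probability. Apply Theorem 1 conditionally on $S$. It shows that $\widehat h$ is unique with high probability, and that (9) holds with $\widehat h$ and $\lambda_0$ in place of $\widetilde h$ and $\sqrt{2\log p}$.

Under (ii),
$$\min_{j\in S}(\beta_j^*+\widehat h_j)\ge(c_++\eta-o_{\mathbf P}(1))\lambda_0,\qquad\max_{j\notin S}\widehat h_j=(c_++o_{\mathbf P}(1))\lambda_0,$$
and fact (a) gives all the assertions.

Under (iii), a solution that recovers $S$ is positive on $S$. By fact (b) it equals $\beta^*+\widehat h$. Its smallest entry on $S$ is then at most $(c_+-\eta+o_{\mathbf P}(1))\lambda_0$, which is less than its largest entry outside $S$. This is a contradiction. $\square$

**Other noise and fixed designs.** Theorem 2 holds for any noise independent of $(X,\beta^*)$ with $\|\varepsilon\|_2^2/n\to\sigma^2$ in probability. Indeed, the vector $d$ in Step 1 does not depend on the noise. By rotation invariance and homogeneity, the conditional law of $\mathcal E$ and $\widehat h/\|\varepsilon\|_2$ is the same for every $\varepsilon\ne0$.

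If instead $X$ is fixed with $X^\top X/n=\Sigma$ and the noise is Gaussian, then $\widehat h$ has the law of $\sigma\widetilde h/\sqrt n$. Parts (ii) and (iii) then hold with $\lambda_0=\sigma\sqrt{2\log(p)/n}$.

## 4 Power decay and equi-correlation

**Example 1: Power decay.** Let $\gamma(k)=\rho^{|k|}$ with $0<\rho<1$, and put
$$a_k=\frac{\rho^{2k}}{1-\rho^{2k}},\qquad a_\infty=0.$$
Let $B$ be a standard Brownian motion. Let $L$ be independent of $B$ with $\mathbf P(L=l)=\alpha(1-\alpha)^{l-1}$ for $l\ge1$, and $L=\infty$ if $\alpha=0$. Define $M=\sup_{1\le k\le L}B(a_k)$, and let $M'$ be an independent copy of $M$.

**Theorem 3.** *For power decay, the constants of Theorem 2 are*
$$\delta(\alpha)=\alpha+(1-\alpha)\,\mathbf P(Z>M+M'), \tag{10}$$
$$c_+^2=\max\Big\{1,\ \frac{\theta}{1-\rho^2},\ (2\theta-1)\frac{1+\rho^2}{1-\rho^2}\Big\},\qquad c_-^2=\theta\,\frac{1+\rho^2}{1-\rho^2}. \tag{11}$$
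*Furthermore,*
$$\delta(0)\ge\frac1\pi\arcsin\frac{1-\rho^2}{1+\rho^2}, \tag{12}$$
*and as $\rho\to1$,*
$$\delta(\alpha)\to\frac{\alpha\log(1/\alpha)}{1-\alpha}\quad(\alpha>0\text{ fixed}),\qquad\frac{\delta(0)}{1-\rho}\to1. \tag{13}$$

As $\rho\to0$, formula (10) gives the value $(1+\alpha)/2$ of [4]. The three terms in $c_+$ come from false variables with zero, one or two neighbours in $S$. With $\omega=(1-\rho^2)/(1+\rho^2)$, the threshold obtained in [1, Example 1] has the constant $2/\omega$. By (11), the sharp constant for $\theta=1$ is $1/\sqrt\omega$.

For this design, problem (5) can be solved coordinate by coordinate. For an index $j$ and a vector $x$, put
$$D_k^\pm x=\frac{\rho^k(x_{j\pm k}-\rho^kx_j)}{1-\rho^{2k}},\qquad D_\infty^\pm x=0.$$
Call $k\in\{1,2,\dots,\infty\}$ *admissible* on a given side if no element of $S$ lies strictly between $j$ and $j\pm k$, and either $k=\infty$ or $1\le j\pm k\le p$. Let $M_j^\pm$ be the maximum of $D_k^\pm\xi$ over admissible $k$. The next lemma is a form of the max–min formula of isotonic regression [13].

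**Lemma 3.** *For $j\in S$ we have $\widetilde h_j=\xi_j-M_j^+-M_j^-$. For $j\notin S$, $\widetilde h_j$ is the positive part of this expression.*

*Proof.* For any finitely supported $h$, put $z=\Sigma h$ and $P^\pm=\sum_{d\ge1}\rho^dh_{j\pm d}$. The coefficient of $h_{j\pm d}$ in $D_k^\pm z$ is zero for $d\le0$, and $\rho^d\min\{1,a_k/a_d\}$ for $d\ge1$. Thus
$$h_j=z_j-P^+-P^-,\qquad D_k^\pm z=P^\pm-\sum_{1\le d<k}\rho^d\Big(1-\frac{a_k}{a_d}\Big)h_{j\pm d}. \tag{14}$$

Take $h=\widetilde h$ and $F=S\cup\operatorname{supp}\widetilde h$, so that $z\succeq\xi$ with equality on $F$. For admissible $k$, equation (14) gives $D_k^\pm z\le P^\pm$. Equality holds at the distance $k^*$ to the next element of $F$ on that side, with $k^*=\infty$ if there is none. This $k^*$ is admissible.

If $j\in F$, then $D_k^\pm\xi\le D_k^\pm z$, with equality at $k^*$. Hence $M_j^\pm=P^\pm$ and the formula follows. If $j\notin F$, then $D_{k^*}^\pm\xi\ge D_{k^*}^\pm z=P^\pm$, so that
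$$\xi_j-M_j^+-M_j^-\le z_j-P^+-P^-=\widetilde h_j=0.\qquad\square$$

*Proof of Theorem 3.*

**Step 1:** *The critical ratio.* By the Markov property of $\xi$, the variable $\xi_j$ and the two sequences $(D_k^+\xi)_k$ and $(D_k^-\xi)_k$ are independent. For $k\le l$,
$$\operatorname{Cov}(D_k^\pm\xi,D_l^\pm\xi)=\frac{\rho^{k+l}\rho^{l-k}(1-\rho^{2k})}{(1-\rho^{2k})(1-\rho^{2l})}=a_l=\min\{a_k,a_l\}.$$
Each sequence therefore has the law of $(B(a_k))_k$.

By Lemma 3,
$$\mathbf EK=s+\sum_j\mathbf P(j\notin S,\ \xi_j>M_j^++M_j^-).$$
For $j$ far from both ends, the indicators of $S$ in any fixed window become i.i.d. Bernoulli$(\alpha)$. Large values of $k$ have a vanishing effect on the maxima because $B$ is continuous at zero. So the summands tend to $(1-\alpha)\mathbf P(Z>M+M')$, and Lemma 2 gives (10).

**Step 2:** *The constants $c_\pm$.* Take $j=0$, and define $u=u(k,l)$ by $u^\top x=x_0-D_k^+x-D_l^-x$. By Step 1,
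$$u^\top\Sigma u=1+a_k+a_l=u_0.$$
Suppose that $h_0=1$. Let $k,l\le\infty$ be the distances to the nearest negative entries of $h$ on the right and on the left. By (14), $1\le u^\top\Sigma h$, and the Cauchy–Schwarz inequality gives
$$\frac1{h^\top\Sigma h}\le1+a_k+a_l\le1+\min\{N(h),2\}\,a_1.$$
Equality holds for $h=u/u_0$ with $(k,l)=(\infty,\infty)$, $(1,\infty)$ and $(1,1)$. These vectors have zero, one and two negative entries, which gives $c_+$.

For $k=l=1$, equation (14) gives $h_0=u^\top\Sigma h$ for every $h$. If $h_0=-1$, it follows that $1/(h^\top\Sigma h)\le1+2a_1$, and of course $N(h)\ge1$. The vector $-u/u_0$ attains both bounds, which gives $c_-$.

**Step 3:** *The bound (12).* We have $M\le\sup_{t\le a_1}B(t)$, and this supremum has the law of $\sqrt{a_1}|Z|$. Hence $\delta(0)$ is at least the standard Gaussian measure of the cone
$$\{z\in\mathbb R^3:z_0>\sqrt{a_1}(|z_1|+|z_2|)\}.$$
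Its four dihedral angles equal $\pi/2+\arcsin(1/(1+2a_1))$. By the spherical excess formula, its measure is $\pi^{-1}\arcsin(1/(1+2a_1))$.

**Step 4:** *The limit for $\alpha>0$.* As $\rho\to1$, we have $a_1\to\infty$ and $a_k/a_1\to1/k$. The sequence $R_k=kB(1/k)$ is a standard Gaussian random walk. Given $L=l$ and $L'=l'$, the probability in (10) therefore tends to
$$\mathbf P\Big(\max_{k\le l}R_k/k+\max_{k\le l'}R_k'/k<0\Big).$$
This is the probability that the concave majorant of a Gaussian walk with $m=l+l'$ steps has a vertex at time $l'$. By Sparre Andersen's theorem [14], the majorant has $H_m=\sum_{i\le m}1/i$ segments on average, and hence $H_m-1$ interior vertices. Dominated convergence yields
$$\delta(\alpha)\to\alpha+\alpha^2\sum_{m\ge2}(1-\alpha)^{m-1}(H_m-1)=\frac{\alpha\log(1/\alpha)}{1-\alpha}.$$

**Step 5:** *The limit for $\alpha=0$.* In this step, $C$ denotes absolute constants. Now $M\ge0$. Put $t_k=1/a_k=\rho^{-2k}-1$ and $G(x)=\mathbf P(M\le x)$ for $x>0$. Time inversion gives
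$$G(x)=\mathbf P\big(B(t_k)-xt_k\le0\text{ for all }k\ge1\big).$$
Let $U(t)=B(t)+xt$, let $\kappa$ be the first $k$ with $U(t_k)>0$, and let $V=U(t_\kappa)$. The likelihood ratio of drift $-x$ to drift $x$ at time $t$ is $e^{-2xU(t)}$. Summing over the values of $\kappa$ gives
$$G(x)=\mathbf E(1-e^{-2xV}). \tag{15}$$

As $\rho\to1$, we have $t_1\to0$ and $t_k/t_1\to k$. So $V/\sqrt{t_1}$ converges in law to the first positive value of a standard Gaussian random walk, which has mean $1/\sqrt2$ [15, Section XVIII.5].

We also need a moment bound. Put $t_0=0$ and $\Delta_k=t_k-t_{k-1}=t_1(1+t_{k-1})$. Given $\kappa=k$ and the earlier values of $U$, the variable $V$ is a Gaussian with variance $\Delta_k$ and mean at most $x\Delta_k$, conditioned to be positive. Its second moment is at most $2(\Delta_k+x^2\Delta_k^2)$. Moreover, $t_{\kappa-1}$ is at most the last zero of $U$, which has the law of $Z^2/x^2$. Hence
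$$\mathbf EV^2\le Ct_1(x^2+x^{-2})\qquad\text{for }t_1\le1.$$
Together with (15), this gives
$$G(x)/\sqrt{t_1}\to\sqrt2\,x,\qquad G(x)/\sqrt{t_1}\le C(1+x^2).$$
It follows that $\mathbf P(M+M'\le z)/t_1\to z^2$ for every $z>0$, and that this ratio is at most $C(1+z^2)^2$. By dominated convergence, $\delta(0)/t_1\to\mathbf EZ_+^2=1/2$. Since $t_1\sim2(1-\rho)$, the proof is complete. $\square$

**Example 2: Equi-correlation.** Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0<\rho<1$. This is the Gaussian counterpart of the second design in the experiments of [1]. It does not have short memory, but Theorem 1 applies, and a standard computation [5] bounds $K$.

Write $\xi=\sqrt{1-\rho}\,g+\sqrt\rho\,g_0\mathbf 1$ with independent standard Gaussians. Let $w$ be the projection of $g-t\mathbf 1$ onto $T$, and let $w_0=g_0+t\sqrt{(1-\rho)/\rho}$. For $h\in T$,
$$\xi^\top h\le\sqrt{1-\rho}\,w^\top h+\sqrt\rho\,w_0\mathbf 1^\top h,$$
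so the maximum in (5) is at most $\|w\|_2^2+w_0^2$. Choosing $t=\sqrt{2\log(p/s)}$ and using $\mathbf E(Z-t)_+^2\le e^{-t^2/2}$ gives
$$\mathbf EK\le1+2s+2(s+1/\rho)\log(p/s).$$

**Relation to the experiments.** By Theorem 1, NNLS uses up $K$ degrees of freedom, and its error scales as $(n-K)^{-1/2}$. Under equi-correlation, $K/p$ tends to zero with $s/p$. Under power decay, it is asymptotically at least $\delta(0)>0$.

For the value $\rho=0.7$ used in [1], the bound (12) gives $\delta(0)>1/9$. Thus $p/n=10$ lies in the failure region of Theorem 2(i) at every sparsity and every signal strength. The bound is conservative, and the exact limit is given by (10). Before that limit is reached, the required signal grows by the factor $(1-\delta(\alpha)p/n)^{-1/2}$.

The lasso has no such obstruction. Power decay satisfies the irrepresentable condition [16], so $n\ge C_\rho s\log p$ observations suffice for it to recover the support of a sufficiently strong signal [17].

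**Conclusion.** For short-memory Gaussian designs with a random support, the $\sqrt{\log(p)/n}$ guarantee for thresholded NNLS holds when $n/p$ stays above $\delta(\alpha)$ and fails when it stays below. Since $\delta(0)>0$, sparsity cannot remove the need for a linear number of observations. We have not treated the window $n=(\delta(\alpha)+o(1))p$. Below it, our result concerns problem (2) itself, and it leaves open what an additional rule for choosing among the many solutions could achieve.
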